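# Connected Superlevel Sets and Minimax Theorems Hold for Polynomial-Size Policies in Markov Games If and Only If PSPACE ⊆ P/poly

Claude

*Autonomous unpublished manuscript*

## Abstract

The known connectedness and minimax theorems for deep reinforcement learning use networks that are wider than the number of states. We ask whether polynomial size is enough in zero-sum Markov games whose rules have a short description. We show that each of the two properties holds at polynomial size if and only if PSPACE ⊆ P/poly, an inclusion that is widely believed to be false.

If it is false, both properties fail almost completely. In one game, two constant policies are nearly optimal, yet every path of polynomial-size networks between them drops to a value near zero. In another, every polynomial-size randomized policy of *either* player loses with probability $1-o(1)$ to some fixed sequence of moves. The minimax theorem therefore fails even for a large network facing opponents that never look at the state. Against such opponents, the amount of memory needed to restore it is $(1\pm o(1))\log_2 H$ bits, where $H$ is the horizon.

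## 1 Introduction

Robust reinforcement learning (RL) and self-play train a policy against an adversary. Their justification is the theorem of Shapley [1953]: a zero-sum Markov game has a value, and each player can secure it with a policy that depends only on the current state. That policy is a table with one entry per state, whereas the policies trained in practice are far smaller networks.

Zeng, Doan and Romberg [2023] studied which parts of the tabular theory survive neural parameterization. They proved that the superlevel sets of the return are connected, and deduced a minimax theorem against attacks on the reward. Their first layer has width at least twice the number of states, and they point to the removal of this assumption as a goal. Networks of that size can approximate every tabular policy, so Shapley's theorem also covers them when the adversary acts on the transitions. We ask what remains of the two results, for this stronger adversary, when the network is only polynomially larger than the rules of the game.

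One should not expect such a network to play optimally. A more modest hope is that a large network can be made safe against much weaker opponents. Experiments give reason for doubt, since strong agents, including superhuman Go programs, have been beaten by otherwise weak adversarial policies [Gleave et al., 2020, Wang et al., 2023]. Experiments cannot tell whether training missed a safe network or whether none exists. We prove that there are games in which none exists, for either player.

### 1.1 Main Contribution

Our first result concerns the worst-case return as a function of the network weights. Its superlevel sets can always be connected, after a polynomial enlargement of the network, if and only if PSPACE ⊆ P/poly (Theorem 1).

Our main result is the corresponding equivalence for the minimax theorem (Theorem 2). Call a fixed sequence of actions a *script*. The following very weak statement already implies PSPACE ⊆ P/poly:

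> In every turn-based win-or-lose game, at least one player has a polynomial-size Markov policy that wins with probability $0.01$ against every script.

Conversely, the inclusion implies that both players have nearly optimal policies of polynomial size. The complexity assumption in our negative results therefore cannot be weakened.

The failure persists with $H^{1-\delta}$ memory states for any fixed $\delta>0$, while $O(H)$ states suffice by a known sampling argument. If one-way functions exist, both properties also fail in games without chance moves (Theorem 3).

Our games are purpose-built, and their adversary acts on the transitions. We make no claim about reward-only attacks or about any particular board game.

### 1.2 Related Works

**Connected Level Sets.** Tabular superlevel sets in MDPs are connected [Müller and Montúfar, 2022, Zeng et al., 2023]. The neural result of Zeng et al. builds on Nguyen [2019], whose width requirement for supervised learning was later lowered to the number of samples plus one [Nguyen, 2021]. These networks are large enough to interpolate arbitrary tables.

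**Minimax Theorems with Limited Capacity.** Paternain et al. [2019] bound the duality gap of constrained RL for parameterizations that approximate every policy. Althöfer [1994] and Lipton and Young [1994] show that near-optimal mixed strategies can have small support. Arora et al. [2017] and Gidel et al. [2021] fold such a mixture into one larger network.

The last of these is the closest positive result, as it gives a network that is safe against all smaller ones. In a sequential game, however, that network needs a latent input that is drawn once and kept for the whole episode. Shapley's theorem says that tabular policies do not need such an input. We show that polynomial-size policies do.

**Complexity of Policies and Equilibria.** Allender et al. [2002] use interactive proofs to show that succinct MDPs need not have small near-optimal policies, unless PSPACE ⊆ P/poly. Pass and Venkitasubramaniam [2020] study related interactive puzzles. The idea of making one player act as a prover comes from this line of work.

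Halpern et al. [2019] use one-way functions to construct games with no equilibrium among polynomial-time players, because more computation always helps. Daskalakis et al. [2023] show that stationary equilibria of tabular general-sum games are hard to compute. Our question is about existence, and the opponent who wins performs no computation.

### 1.3 Connection between Hardness of Optimal Play and the Minimax Gap

Hardness of optimal play does not by itself create a minimax gap. Suppose that the learner names an input of a hard function, and the adversary must state its value and prove it by answering the learner's challenges. An unrestricted adversary always wins. But a learner who plays uniformly at random beats every efficient adversary. The game between small networks thus has an approximate saddle point, although its value differs from the true one.

An arms race does not give our conclusion either. If the larger network always wins, then it is safe against smaller ones.

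We need a game in which whoever commits to a policy first loses to a script. The obstacle is that a script cannot answer random challenges. Our main construction is a way of choosing challenges that a script can control against any Markov learner, while no adversary can control it against a random learner script.

**Outline of the paper.** Section 2 sets up the games and recalls the tabular theory. Section 3 treats superlevel sets of neural policies, and Section 4 treats minimax theorems. Section 5 concludes. Proofs are in the appendix.

## 2 Connected Superlevel Set Under Tabular Policy

**Definition 1.** A *game* has a horizon $H$, states in $\{0,1\}^d$, and a fixed initial state. Each step $h\in\{1,\dots,H\}$ belongs either to the *learner* or to the *adversary*. Its owner sees $(h,s_h)$ and picks $a_h\in\{0,1\}$, and then
$$s_{h+1}=T(h,s_h,a_h,\omega_h),$$
where $\omega_h$ is a fresh uniform bit string. The final state determines the winner. The game has *size* $N$ if $H$, $d$ and the length of $\omega_h$ are at most $N$, and both $T$ and the winner are computed by Boolean circuits with at most $N$ gates. It is *deterministic* if $T$ ignores $\omega_h$.

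These games are turn-based and fully observed. They can be read as robust MDPs in which the adversary selects one of two transition kernels at each of its states.

A *Markov policy* assigns an action distribution $\pi(\cdot\mid h,s)$ to each step and state. A *script* is a deterministic policy that depends only on $h$. We write $J(\pi,\nu)$ for the probability that the learner $\pi$ beats the adversary $\nu$. The robust objective is
$$V(\pi)\triangleq\min_\nu J(\pi,\nu),$$
where $\nu$ ranges over all policies.

By backward induction, the game has a value $v^\star$, and the players have deterministic Markov policies $\pi^\star,\nu^\star$ that are optimal from every $(h,s)$. It also gives the following standard fact.

**Lemma 1.** Suppose $\pi'$ agrees with $\pi$ before step $h$ and with $\pi^\star$ after step $h$. Suppose that at step $h$ it is, in each state, a convex combination of $\pi$ and $\pi^\star$. Then $V(\pi')\ge V(\pi)$.

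Applying the lemma for $h=H,\dots,1$ joins any $\pi$ to $\pi^\star$ without going below $V(\pi)$. So for tabular policies, the superlevel sets of $V$ are connected and the minimax equality holds.

## 3 Superlevel Set Under Neural Network Parameterized Policy

Let $\Omega_m$ be the parameter space of a fully connected ReLU network with $m$ hidden layers of width $m$, whose weights and biases are real numbers in $[-2^m,2^m]$. The input is $s$ together with the one-hot encoding of $h$. The output is a logit $f_\theta(h,s)$, and
$$\pi_\theta(1\mid h,s)=\frac{1}{1+\exp(-f_\theta(h,s))}.$$
The adversary's policy $\nu_\xi$ is parameterized in the same way. For $m\le M$ we embed $\Omega_m$ in $\Omega_M$ by adding zero neurons and identity layers. The superlevel sets are
$$\mathcal U^m_\lambda\triangleq\{\theta\in\Omega_m\mid V(\pi_\theta)\ge\lambda\}.$$

Networks and circuits simulate each other.

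**Lemma 2.** Consider a game of size $N$.

1. For $\theta\in\Omega_m$ and $b\ge1$, a randomized circuit of size $\mathrm{poly}(N,m,b)$ samples from $\pi_\theta$ with error at most $2^{-b}$ at every input.
2. A deterministic policy computed by a circuit with $S$ gates is reproduced by some $\theta\in\Omega_m$, with error probability at most $\exp(-2^{m-1})$ per step, once $m$ exceeds a constant times $S+N$. For a script this holds for every $m$.

Recall that PSPACE ⊆ P/poly means that every problem solvable in polynomial space has circuits of polynomial size.

**Theorem 1.**

(a) Suppose PSPACE ⊆ P/poly. There is a polynomial $p$ such that, for every game of size $N$ and all $m$ and $\lambda$, any two points of $\mathcal U^m_\lambda$ are joined by a continuous path in $\mathcal U^{p(N+m)}_{\lambda-2^{-N}}$.

(b) Suppose PSPACE ⊄ P/poly. There are games $\mathcal D_n$ of size $N=\mathrm{poly}(n)$ and parameters $\theta_0,\theta_1\in\Omega_N$ such that the following holds for every polynomial $p$ and infinitely many $n$. Both parameters have value $V\ge1-2^{-n}$, and for $N\le M\le p(n)$, every continuous path between them in $\Omega_M$ contains a point with $V\le(3/4)^n$.

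In part (b), $\mathcal U^M_\lambda$ is disconnected at every level $\lambda\in((3/4)^n,\,1-2^{-n}]$.

In $\mathcal D_n$ the learner only has to play the same bit in every round, and $\theta_0,\theta_1$ are the two constant policies. The previous bit is stored in the state, masked by a hard function whose value the adversary must supply and prove. A tabular policy can unmask the bit and copy it. A small network cannot, so it becomes inconsistent somewhere between the two constants.

## 4 Minimax Theorems for Robust Reinforcement Learning

In Theorem 1 the adversary has unlimited computing power. We now restrict both players, and we let the player who responds use only a script.

### 4.1 Minimax Theorem

Our lower bound also covers learners with some memory. A *controller with $Q$ memory states* holds a private variable $z\in\{1,\dots,Q\}$ with an arbitrary initial distribution. At every step, including the opponent's steps, it draws its next memory state and its action, if it has one, from an arbitrary joint distribution depending on $(h,s,z)$. Every Markov policy is a controller with $Q=1$. Drawing one of $Q$ Markov policies at the start of the episode is also a special case.

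**Theorem 2.**

(a) Suppose PSPACE ⊆ P/poly. There is a polynomial $p$ such that every game of size $N$ has $\theta,\xi\in\Omega_{p(N)}$ with
$$\min_\nu J(\pi_\theta,\nu)\ge v^\star-2^{-N},\qquad \max_\pi J(\pi,\nu_\xi)\le v^\star+2^{-N}.$$

(b) Suppose PSPACE ⊄ P/poly, and fix $\delta\in(0,1)$. There are games $\mathcal G_n$ of size $N=\mathrm{poly}(n)$ and horizon $H$ such that, for every polynomial $p$ and infinitely many $n$:

1. Every learner controller with at most $H^{1-\delta}$ memory states wins with probability at most $1/n$ against some script.
2. Every adversary in $\Omega_{p(n)}$ wins with probability at most $1/n$ against some script. The same holds for every randomized circuit with $p(n)$ gates, even one that reads the whole history and retains its random bits.

Since the rules are a small circuit, part (b) covers agents that run a polynomial amount of tree search before each move. Scripts can be imitated by networks (Lemma 2), so we obtain the following.

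**Corollary 1.** Suppose PSPACE ⊄ P/poly. For every polynomial $p$ and infinitely many $n$, the game $\mathcal G_n$ satisfies
$$\max_{\theta\in\Omega_m}\min_{\xi\in\Omega_{m'}}J(\pi_\theta,\nu_\xi)\le\frac2n,\qquad \min_{\xi\in\Omega_{m'}}\max_{\theta\in\Omega_m}J(\pi_\theta,\nu_\xi)\ge1-\frac2n$$
for all $m\ge N$ and all $N\le m'\le p(n)$.

In $\mathcal G_n$, the adversary must complete an interactive proof. In each round it plants a challenge of its own in a table of random challenges. The learner then blocks one position of the table, and the adversary must answer an unblocked challenge. The planted position is published, but masked by a key that the learner chose earlier in the round.

A learner script knows its key and always blocks the plant. The adversary then faces random challenges and has to be a real prover.

Against a given Markov learner, the adversary first forbids the keys that this learner is likely to use. The key becomes unpredictable, and once it is erased from the state, the learner cannot recover it. The plant is then rarely blocked, so the adversary can replay a single accepting transcript written into its script.

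**Remark (average reward).** For Markov policies, the negative results transfer to the ergodic average-reward setting of Zeng et al. [2023]. Append $nH$ steps that each pay reward $1$ if the learner has won, and then restart. At every step, jump to a uniformly random pair of clock and state with probability $1/(n^2H)$. Every pair of policies now gives an ergodic chain whose clock is uniform in stationarity. The probability of a jump during the last $(n+1)H$ steps is $O(1/n)$, so the average reward is $J\pm O(1/n)$.

### 4.2 The Memory That Restores the Theorem

The following is the sampling theorem of Althöfer [1994] and Lipton and Young [1994], specialized to scripts.

**Proposition 1.** In every game with horizon $H$ and for every $\epsilon>0$, one of the players has a uniform mixture of $\lceil H/\epsilon^2\rceil$ scripts that wins with probability at least $1/2-\epsilon$ against every script.

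For fixed $\epsilon$, this is a polynomial-size controller with $\log_2H+O(1)$ bits of memory. By Theorem 2(b), $(1-\delta)\log_2H$ bits do not suffice, so the leading constant is sharp.

This also applies to methods that return a population of policies [Lanctot et al., 2017]. In $\mathcal G_n$, a learner population needs more than $H^{1-\delta}$ members, even if each member is an arbitrary randomized Markov policy.

### 4.3 Example: Games Without Chance Moves

Under a cryptographic assumption, both failures occur in deterministic games of perfect information.

**Theorem 3.** Suppose there are one-way functions secure against polynomial-size circuits. There are deterministic games $\mathcal D'_n$ and $\mathcal G'_n$ of size $\mathrm{poly}(n)$ such that, for every polynomial $p$ and all large $n$:

1. The conclusion of Theorem 1(b) holds in $\mathcal D'_n$.
2. In $\mathcal G'_n$, every policy in $\Omega_{p(n)}$ of either player wins with probability at most $1/n$ against some script.

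## 5 Conclusions & Future Work

In zero-sum Markov games, over-parameterization can be replaced by polynomial size exactly when PSPACE ⊆ P/poly. This is true both for connected superlevel sets and for the minimax theorem. If the inclusion fails, no polynomial amount of network size or search protects a Markov policy from scripts, whereas a logarithmic number of bits kept through the episode does protect one of the players.

Two questions remain. We do not know whether one-way functions are necessary for the deterministic counterexamples. It would also be useful to find conditions on the dynamics, met by natural games, under which a large Markov policy can be made safe against small opponents.

## A Proof of Theorems

We use three published results.

**Fact 1** (worst-case to average-case hardness; Babai et al., 1993; see also Sudan et al., 2001). There is a Boolean function $g$, computable in polynomial space, with the following property. If PSPACE ⊄ P/poly, then for every polynomial $p$ there are infinitely many $n$ for which no circuit with $p(n)$ gates predicts $g(u)$, for uniform $u\in\{0,1\}^n$, with probability at least $1/2+1/p(n)$.

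Such a $g$ comes from applying Yao's XOR lemma to the low-degree extension of a PSPACE-complete problem. The statement covers randomized circuits, since their coins can be fixed.

**Fact 2** (IP = PSPACE with public coins and parallel repetition; Lund et al., 1992; Shamir, 1992; Babai and Moran, 1988). There is a polynomial $R=R(n)$ such that, for every $t$, there is a protocol of the following form, which we call a *session*.

In rounds $r=1,\dots,R$, a prover receives a challenge $\rho_r\in\{0,1\}^L$ and returns a reply $\alpha_r\in\{0,1\}^L$, where $L=\mathrm{poly}(n,t)$. The first $n$ bits of $\rho_1$ are the *instance* $u$, and the first bit of $\alpha_1$ is the *claim* $v$. A circuit of size $\mathrm{poly}(n,t)$ accepts or rejects the transcript.

- *Completeness.* There are honest replies $\alpha_r^\star(\rho_1,\dots,\rho_r)$ that claim $g(u)$ and are accepted for all challenges.
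- *Soundness.* For every $\rho_1$ and every prover, if $\rho_2,\dots,\rho_R$ are independent and uniform, the probability of acceptance with $v\ne g(u)$ is at most $2^{-t}$.

The number of rounds $R$ does not depend on $t$.

**Fact 3** (Håstad et al., 1999). Under the hypothesis of Theorem 3, there is a polynomial-time map $G:\{0,1\}^n\to\{0,1\}^{3n}$ such that, for every polynomial $p$ and all large $n$, no circuit with $p(n)$ gates distinguishes $G(w)$, for uniform $w$, from a uniform string with advantage $1/p(n)$.

We also need a lemma saying that a randomly chosen forbidden set can make any player's choice unpredictable.

**Lemma 3.** Let $B\le K$. For each $B$-element set $F\subseteq\mathbb Z_K$, let $q(F,\cdot)$ be a nonnegative function on $\mathbb Z_K$ that has sum at most $1$ and vanishes on $F$. Then there is a distribution $D$ on such sets with $\mathbb E_{F\sim D}\,q(F,k)\le1/B$ for all $k$.

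In the games below, a player *writes* a string by choosing its bits in consecutive steps, and the bits are recorded in the state. When a player wins early, the state becomes a flag naming the winner and stays there until step $H$. The order of moves therefore depends only on $h$.

### A.1 Proof of Theorem 1

**Part (a).** Optimal values in a game of size $N$ are dyadic rationals with $O(N^2)$ bits. Depth-first backward induction computes them, and hence $\pi^\star$ and $\nu^\star$, in polynomial space from the description of the game. By hypothesis, these policies have circuits of size $\mathrm{poly}(N)$.

Fix a sufficiently large $m'=\mathrm{poly}(N,m)$. By Lemma 2, some $\theta^\star\in\Omega_{m'}$ reproduces $\pi^\star$ with error at most $2^{-N}/H$ per step. It suffices to join each $\theta\in\mathcal U_\lambda^m$ to $\theta^\star$.

For $j=1,\dots,H+1$, let $\theta^j$ have logit $f_\theta$ at steps $h<j$ and logit $f_{\theta^\star}$ at steps $h\ge j$. We take $\theta^{H+1}=\theta$ and $\theta^1=\theta^\star$. To build the others, note that both logits are bounded by some $\Lambda=2^{\mathrm{poly}(N,m)}$, and that for $\chi\in\{0,1\}$ and $|f|\le\Lambda$,
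$$\chi f=\mathrm{ReLU}\big(f-\Lambda(1-\chi)\big)-\mathrm{ReLU}\big(-f-\Lambda(1-\chi)\big).$$
The indicator of $h<j$ is linear in the input. So all $\theta^j$ lie in one $\Omega_{m''}$ with $m''=\mathrm{poly}(N,m)$.

We join $\theta^{j+1}$ to $\theta^j$ in $\Omega_{2m''}$, which holds two networks side by side. Initially the first block holds $\theta^{j+1}$ and the second is zero. We make the following linear moves.

1. Move the hidden weights of the second block to those of $\theta^j$.
2. Move the output layer so that it reads $f_{\theta^j}$ from the second block.
3. Move the hidden weights of the first block to those of $\theta^j$.
4. Move the output layer so that it reads $f_{\theta^j}$ from the first block, and then reset the second block to zero.

Throughout, the logit is a convex combination of $f_{\theta^{j+1}}$ and $f_{\theta^j}$. The policy therefore equals $\pi_\theta$ before step $j$ and $\pi_{\theta^\star}$ after it. There are two actions, so at step $j$ it is a statewise convex combination of these two policies. Replacing $\pi_{\theta^\star}$ by $\pi^\star$ changes $V$ by at most $2^{-N}$. Lemma 1 then gives $V\ge\lambda-2^{-N}$ along the path.

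**Part (b).** Use sessions with $t=3n$, in which the adversary is the prover and the challenges are chance moves. In $\mathcal D_n$ the learner first plays a bit $k_0$. Round $j=1,\dots,n$ has three phases.

1. *Seal.* Run a session, with instance $u$ and claim $v$. If it is rejected, the learner wins. Otherwise the state is replaced by $(u,c)$, where $c=k_{j-1}\oplus v$.
2. *Repeat.* The learner plays a bit $k_j$.
3. *Open.* Run a session on the same instance $u$, with claim $v'$. If it is rejected, the learner wins. If it is accepted and $c\oplus v'\ne k_j$, the adversary wins. Otherwise the state is replaced by $k_j$.

If all rounds are completed, the learner wins. The game has size $\mathrm{poly}(n)$.

A constant learner loses only if two different claims about one instance are accepted. By soundness this has probability at most $2n\,2^{-3n}$. Let $\theta_b\in\Omega_N$ imitate the constant script $b$ as in Lemma 2. Then $V(\pi_{\theta_b})\ge1-2^{-n}$ for large $n$.

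Now let $\theta\in\Omega_M$ play against the honest prover, and define
$$a_j(b)=\mathbb E_u\,\pi_\theta\big(b\mid\text{round }j,\ (u,\,b\oplus g(u))\big).$$
The probability that all the learner's bits equal $b$ is
$$W_b(\theta)=\Pr[k_0=b]\prod_{j=1}^na_j(b).$$
In every other case the learner loses, so $V(\pi_\theta)\le W_0+W_1$.

Consider the following predictor of $g(u)$. Draw a uniform bit $c$, sample the action $k$ of $\pi_\theta$ in round $j$ at state $(u,c)$, and output $c\oplus k$. The bit $c\oplus g(u)$ is uniform and independent of $u$, so the predictor is correct with probability $(a_j(0)+a_j(1))/2$. By Lemma 2, a circuit of size $\mathrm{poly}(N,M)$ implements it up to error $2^{-n}$.

Fact 1 therefore gives infinitely many $n$ for which
$$a_j(0)+a_j(1)\le 3/2\qquad\text{for all }j,\ \text{all }M\le p(n),\ \text{and all }\theta\in\Omega_M.\tag{1}$$
By the AM–GM inequality, $W_0W_1\le\frac14(3/4)^{2n}$.

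The function $W_0-W_1$ is continuous in $\theta$, positive at $\theta_0$ and negative at $\theta_1$. So every path between them contains a point with $W_0=W_1$. At that point,
$$V\le W_0+W_1=2\sqrt{W_0W_1}\le(3/4)^n.\qquad\blacksquare$$

### A.2 Proof of Theorem 2

Part (a) follows from Lemma 2 and the circuits for $\pi^\star,\nu^\star$ obtained in A.1. We prove part (b).

**The game.** Let $Q=n^e$, where the integer $e$ is chosen below. Let $B=nRQ$, and let $K$ be a power of two with $2nRB\le K\le4nRB$. Use sessions with
$$t=R\log_2K+n+3.$$

The game has rounds $r=1,\dots,R$. At the start of a round, the state holds only the transcript $\sigma$ of the previous rounds. A round has six phases.

1. The adversary writes a list $F$ of $B$ elements of $\mathbb Z_K$.
2. The learner writes a key $k\in\mathbb Z_K$. If $k\in F$, the adversary wins.
3. The adversary writes a position $\ell\in\mathbb Z_K$ and a string $\rho\in\{0,1\}^L$.
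4. Chance draws a uniform table $Y=(Y_i)_{i\in\mathbb Z_K}$ of $L$-bit strings. Let $X$ be $Y$ with entry $\ell$ overwritten by $\rho$, and let $c=\ell+k$. The state is replaced by $(\sigma,X,c)$.
5. The learner writes $k'\in\mathbb Z_K$, which blocks position $c-k'$.
6. The adversary writes a position $i$ and a reply $\alpha$. If $i=c-k'$, the learner wins. Otherwise $(X_i,\alpha)$ is appended to $\sigma$, and everything else is erased.

Phase 4 takes place within the transition that ends phase 3. After round $R$, the adversary wins if and only if $\sigma$ is accepted.

The game has size $\mathrm{poly}(n)$ and horizon
$$H=R\big((B+4)\log_2K+2L\big).$$
For fixed $e$ and large $n$ we have $\log_2K\le n$. Hence $H\le n^{e+C}$, where $C$ does not depend on $e$. Choose $e$ with $(e+C)(1-\delta)\le e$. Then $Q\ge H^{1-\delta}$ for large $n$.

**Every controller loses to a script.** Fix a learner controller with at most $Q$ memory states. We construct a random script for the adversary.

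Before play begins, draw independent uniform challenges $\rho_1,\dots,\rho_R$ and positions $\ell_1,\dots,\ell_R$. For each $r$, use fresh randomness to draw $F_r$ from a distribution $D_r(\cdot\mid\rho_{<r})$, specified below. In round $r$ the script writes

- $F_r$ in phase 1,
- $(\ell_r,\rho_r)$ in phase 3,
- $i=\ell_r$ and $\alpha=\alpha_r^\star(\rho_{\le r})$ in phase 6.

None of these strings depends on the course of play, so each realization is a script.

As long as the game continues, $\sigma$ is the honest transcript for the script's challenges. By completeness, the learner can win only by blocking position $\ell_r$ in some round $r$. Since $c=\ell_r+k$, this requires $k'=k$.

We define $D_r$ by induction on $r$. Suppose $D_1,\dots,D_{r-1}$ are fixed, and condition on $\rho_{<r}$. This determines the transcript $\sigma$ in round $r$, if that round is reached. Let $E_r$ be the event that play reaches phase 3 of round $r$. Let $q(F,k)$ be the probability that $E_r$ occurs and the key equals $k$, when the list written in round $r$ is $F$.

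This function satisfies the hypotheses of Lemma 3. Let $D_r(\cdot\mid\rho_{<r})$ be the distribution that the lemma provides. Given $\rho_{<r}$, the set $F_r$ is independent of the earlier play, so
$$\bar q(k)\triangleq\Pr[E_r,\ \text{key}=k\mid\rho_{<r}]\le1/B\qquad\text{for all }k.\tag{2}$$

The variables $\ell_r$, $\rho_r$ and $Y$ are uniform, and independent of one another and of all play before phase 3. Hence $X$ is uniform and independent of $\ell_r$. It follows that, given $E_r$ and the key, the pair $(X,c)$ is uniform.

Let $\kappa_z(k'\mid\sigma,X,c)$ be the probability that the controller writes $k'$ when it enters phase 5 with memory $z$. Its actual memory $Z$ may depend on the key and on $\ell_r$, but we always have $\kappa_Z\le\sum_z\kappa_z$. Using (2),
$$
\begin{aligned}
\Pr[E_r,\ k'=k\mid\rho_{<r}]&\le\sum_{z}\sum_{k}\bar q(k)\,\mathbb E_{X,c}\,\kappa_z(k\mid\sigma,X,c)\\
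&\le\frac1B\sum_z\mathbb E_{X,c}\sum_k\kappa_z(k\mid\sigma,X,c)\ \le\ \frac QB .
\end{aligned}
$$
Summing over rounds, the learner beats the random script with probability at most $RQ/B=1/n$. Some fixed script does at least as well for the adversary. This proves statement 1, without any complexity assumption.

**Every efficient adversary loses to a script.** Let the learner use a random script with independent uniform keys $k_1,\dots,k_R$, writing $k_r$ in both phases 2 and 5 of round $r$. Suppose an adversary wins with probability more than $1/n$ against every script, and hence against this random one. We turn it into a predictor for $g$.

The key $k_r$ is independent of the list written before it. So the adversary wins in some phase 2 with probability at most $RB/K\le1/(2n)$. Let $A$ be the event that all rounds are completed and the transcript is accepted. Then
$$\Pr[A]\ge\frac1{2n}.\tag{3}$$

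The script always blocks the planted position. So on $A$, the position $i_r$ chosen in round $r$ is not the planted one, and the challenge in the transcript is the entry $Y^r_{i_r}$ of that round's random table $Y^r$.

Let $A_{\rm false}$ be the part of $A$ on which the claim is wrong. To bound its probability, we build a prover for an ordinary session. The prover draws independent uniform positions $i_1^*,\dots,i_R^*$ and simulates the game. On receiving the $r$-th challenge, it uses that challenge as $Y^r_{i_r^*}$, simulates round $r$, and returns the adversary's reply. If the game has ended, it replies arbitrarily.

With uniform challenges, the simulated play has the correct distribution and is independent of $(i_r^*)_r$. If $A_{\rm false}$ occurs and $i_r=i_r^*$ for all $r$, the session accepts a false claim. Soundness gives $K^{-R}\Pr[A_{\rm false}]\le2^{-t}$, so
$$\Pr[A_{\rm false}]\le2^{-n-3}\le\frac1{8n}.\tag{4}$$

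The predictor works as follows. On input $u$, it draws a uniform position $i^*$, places $u$ in the first $n$ bits of $Y^1_{i^*}$, and simulates the game. If $A$ occurs and $i_1=i^*$, it outputs the adversary's claim. Otherwise it outputs a uniform bit.

For uniform $u$, the play is again independent of $i^*$. By (3) and (4), the predictor is correct with probability
$$\frac12+\frac{\Pr[A]-2\Pr[A_{\rm false}]}{2K}\ \ge\ \frac12+\frac1{8nK}.$$

If the adversary is a circuit with $p(n)$ gates, the predictor is a circuit of size $\mathrm{poly}(N,p(n))$. If the adversary lies in $\Omega_{p(n)}$, Lemma 2 gives such a circuit with advantage at least $1/(16nK)$. These bounds do not depend on the particular adversary, and $K=\mathrm{poly}(n)$. By Fact 1, there are infinitely many $n$ for which no such adversary exists. This proves statement 2. $\blacksquare$

### A.3 Proof of Theorem 3

We use the commitment scheme of Naor [1991]. Let $B=2n$, and let $K$ be a power of two in $[2n^2,4n^2]$. Choose strings $e_k\in\{0,1\}^{3n}$, for $k\in\mathbb Z_K$, such that the sets $e_k\oplus\mathrm{range}(G)$ are pairwise disjoint. Random strings fail with probability at most $K^22^{2n}/2^{3n}$, which is below $1$ for large $n$. We build these strings into the rules.

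**The game $\mathcal G'_n$.**

1. The adversary writes a list $F$ of $B$ keys.
2. The learner writes a key $k$. If $k\in F$, the adversary wins.
3. The adversary writes $w\in\{0,1\}^n$, and the state is replaced by $c=e_k\oplus G(w)$.
4. The learner writes $k'$.
5. The adversary writes $w'$. It wins if and only if $c\oplus G(w')=e_j$ for some $j\ne k'$.

Against the script $(k,k)$, disjointness prevents the adversary from winning in phase 5. For uniform $k$, any adversary therefore wins with probability at most $B/K\le1/n$. So some fixed $k$ holds it to this bound.

Now fix a learner in $\Omega_{p(n)}$. Let $q(F,k)$ be the probability that it answers $F$ with $k$, set to zero for $k\in F$. Draw $F$ from the distribution of Lemma 3, and put $\bar q(k)=\mathbb E_Fq(F,k)\le1/B$. Draw $w$ uniformly, and use the script $(F,w,w)$.

The learner wins only if $k\notin F$ and $k'=k$. Let $\kappa(\cdot\mid c)$ be the distribution of $k'$ in state $c$. By Lemma 2 and Fact 3, for large $n$ the learner's winning probability is at most
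$$\sum_k\bar q(k)\,\mathbb E_w\,\kappa\big(k\mid e_k\oplus G(w)\big)\le\sum_k\bar q(k)\Big(\mathbb E_c\,\kappa(k\mid c)+\frac1{2n}\Big)\le\frac1B+\frac1{2n}=\frac1n,$$
where $c$ is uniform. Some fixed script achieves this bound.

**The game $\mathcal D'_n$.** We change two phases of $\mathcal D_n$. To seal, the adversary writes $w$, and the state is replaced by $c=e_{k_{j-1}}\oplus G(w)$. To open, the adversary writes $w'$ and wins if $c\oplus G(w')=e_{1-k_j}$. Otherwise the state is replaced by $k_j$.

By disjointness, a constant learner never loses. The adversary that seals with uniform $w$ and opens by exhaustive search wins unless all the learner's bits agree. Define
$$a_j(b)=\mathbb E_w\,\pi_\theta\big(b\mid\text{round }j,\ e_b\oplus G(w)\big).$$
By Lemma 2 and Fact 3, for large $n$ this is within $1/4$ of the probability of playing $b$ at a uniform $c$. So (1) holds, and the rest of the proof of Theorem 1(b) applies unchanged. $\blacksquare$

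## B Proof of Proposition 1

Apply von Neumann's minimax theorem to the matrix game whose pure strategies are scripts. One player has a mixed strategy that wins with probability at least $1/2$ against every script. Draw $Q=\lceil H/\epsilon^2\rceil$ independent scripts from it.

By Hoeffding's inequality, their average winning probability against a given script is below $1/2-\epsilon$ with probability at most $\exp(-2Q\epsilon^2)\le\exp(-2H)$. There are at most $2^H$ opposing scripts, so some sample works against all of them. $\blacksquare$

## C Proof of Supporting Lemmas

### C.1 Proof of Lemma 1

Let $V_h^\pi(s)$ be the worst-case winning probability of $\pi$ from $(h,s)$, and let $V_h^\star(s)$ be the optimal value. We have $V^{\pi'}_{h+1}=V^\star_{h+1}\ge V^\pi_{h+1}$.

If the adversary owns step $h$, this gives $V_h^{\pi'}\ge V_h^\pi$. Otherwise, put
$$C(s,a)=\mathbb E_\omega V^\star_{h+1}\big(T(h,s,a,\omega)\big).$$
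Since $\pi^\star$ maximizes $C(s,\cdot)$,
$$V^{\pi'}_h(s)=\sum_a\pi'(a\mid h,s)\,C(s,a)\ge\sum_a\pi(a\mid h,s)\,C(s,a)\ge V_h^\pi(s).$$
Before step $h$ the two policies have the same monotone Bellman operators, so the inequality carries back to the initial state. $\blacksquare$

### C.2 Proof of Lemma 2

On binary inputs, all activations are bounded by $2^{\mathrm{poly}(N,m)}$, and so is the Lipschitz constant of the logit as a function of the weights. Rounding the weights to $\mathrm{poly}(N,m)+b$ bits therefore changes the logit by at most $2^{-b}$. The rounded network can be evaluated exactly in polynomial time. The sigmoid is $1/4$-Lipschitz and can be evaluated to accuracy $2^{-b-1}$ in polynomial time. Comparing the result with random bits proves part 1.

For part 2, on bits we have
$$x\wedge y=\mathrm{ReLU}(x+y-1),\qquad \neg x=\mathrm{ReLU}(1-x),\qquad x=\mathrm{ReLU}(x).$$
So a network of width and depth $O(S+N)$ computes the action $a$. For a script, $a$ is a linear function of the one-hot encoding of $h$, and one neuron per layer suffices. The output logit $2^ma-2^{m-1}$ gives the stated error. $\blacksquare$

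### C.3 Proof of Lemma 3

Let $\lambda$ be any distribution on $\mathbb Z_K$, and let $F$ consist of its $B$ most likely elements. Every $k\notin F$ has $\lambda(k)\le1/B$, so $\sum_k\lambda(k)q(F,k)\le1/B$. By von Neumann's minimax theorem,
$$\min_D\max_k\ \mathbb E_{F\sim D}\,q(F,k)=\max_\lambda\min_F\sum_k\lambda(k)\,q(F,k)\le\frac1B.\qquad\blacksquare$$
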